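# Ordinal Secretaries with Advice via Markov and Jensen

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the ordinal secretary problem with an unreliable prediction of the position at which the best candidate arrives. Nourmohammadi, Cao, Sun, and Tan (2026) determined, in the continuous limit of many candidates, the best trade-off between consistency and robustness among randomized wait-and-accept algorithms. We give a simpler proof of their theorem, covering both the guarantee of their algorithm and its optimality within that class. The original proof solves an optimization problem over distributions by restricting supports and moving probability mass. We replace this step with one use of Markov's inequality and one use of Jensen's inequality. We also show that a rounded version of the algorithm keeps the full robustness guarantee for every number $N$ of candidates, while losing at most $1/N$ in consistency.

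## 1 Introduction

We consider the *ordinal secretary problem*. A decision-maker interviews $N$ candidates in uniformly random order and learns only how each compares with the earlier ones. Each candidate must be accepted or rejected on arrival, and the aim is to accept the best. The classical solution is a *wait-and-accept* (WNA) rule: skip about $N/e$ candidates, then take the first one who is best so far. Its success probability tends to $1/e$ (Gilbert and Mosteller 1966).

Nourmohammadi et al. (2026) introduced *ordinal secretaries with advice* (OSA), in which the algorithm is also told where the best candidate is predicted to arrive. Performance is measured by *consistency*, the success probability under a correct prediction, and *robustness*, the success probability under an arbitrary fixed prediction. Their algorithm, R-WNA-$\psi$, draws its waiting time from a distribution that depends on the prediction. Their main theorem gives its consistency and robustness in the continuous limit, and their proof derives these distributions as the optimal ones.

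Most of that proof is spent determining the shape of an optimal distribution. This leads to our question: *Can every distribution of waiting times be bounded directly, without studying its shape?*

### 1.1 Our Contribution

We answer this question affirmatively and obtain a short proof of Theorem 1 of Nourmohammadi et al. (2026). It covers every value of the robustness parameter and includes optimality among randomized WNA algorithms for each prediction.

The proof rests on one observation. If the best candidate arrives at time $p>0$, a random waiting time $T$ succeeds with probability at most
$$\min\{\Pr[T\le p],\ \mathbb E[T]/p\}.$$
For early $p$, robustness bounds the first quantity by Markov's inequality. For late $p$, it bounds the second by Jensen's inequality. R-WNA-$\psi$ attains both bounds, and in between it succeeds with certainty.

The complete proof is in Section 3.3. Section 4, on which that proof does not depend, justifies the passage from finite $N$ to the continuous model. It also applies the argument to the continuous multiple-choice and rehiring variants, and corrects one term in the published rehiring formula.

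### 1.2 Related Work

**Wait-and-accept rules.** The success probabilities of these rules, with one or several choices, are classical (Gilbert and Mosteller 1966). Bruss (1984) used random arrival times to obtain the $1/e$ guarantee for every $N$, and our rounding in Section 4.1 is in the same spirit. The rehiring variant was studied by Buchbinder, Jain, and Singh (2014). Markov's and Jensen's inequalities are standard tools for optimizing under an expectation constraint; our contribution is their application to this theorem.

**Secretaries with predictions.** The OSA model, the algorithm, its three prediction regimes, and Theorem 1 are all due to Nourmohammadi et al. (2026). Theirs is the only earlier proof of the theorem that we know. The Lambert-function thresholds in the algorithm appear earlier in the work of Antoniadis et al. (2023) on value predictions. Dütting et al. (2021) treat advice whose joint distribution with the ranks is known.

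**Beyond wait-and-accept.** Balkanski et al. (2026) used linear programming duality to determine the optimal OSA trade-off over *all* online algorithms. At robustness $\beta\in(0,1/e)$, their consistency tends to $\beta+e^{W_0(-\beta)}$, which is strictly larger than that of R-WNA-$\psi$. The restriction to WNA algorithms in Theorem 1 is therefore necessary. Their theorem concerns a different algorithm and a larger class, and we do not use it.

## 2 OSA and the WNA Rule

This section fixes the model and derives the two classical formulas that the proof needs.

### 2.1 Problem Statement

Before the first arrival, the algorithm receives a predicted position in $\{1,\dots,N\}$. It *succeeds* if it accepts the best candidate. It is **$\eta$-consistent** if it succeeds with probability at least $\eta$ when it is always given the true position. It is **$\gamma$-robust** if it succeeds with probability at least $\gamma$ for every fixed prediction. Probabilities are taken over the arrival order and the algorithm's own randomness.

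### 2.2 WNA($r$) and Its Continuous Form

**Definition 1** (Wait-and-Accept). *For $0\le r<N$, the rule* WNA($r$) *rejects the first $r$ candidates and accepts the next best-so-far candidate, or the last candidate if there is none. A randomized WNA algorithm draws $r$ from a distribution determined by the prediction.*

Suppose exactly $j$ candidates precede the best one. Then WNA($r$) fails if $r>j$ and succeeds if $r=j$. If $r<j$, it succeeds exactly when the best of the first $j$ candidates is among the first $r$. Its success probability is thus $w(r,j)$, where
$$w(t,s)=\begin{cases}t/s & \text{if } t<s,\\ 1 & \text{if } t=s,\\ 0 & \text{if } t>s.\end{cases}\tag{1}$$

The function $w$ is unchanged when both arguments are divided by $N$. Like Nourmohammadi et al. (2026), we work in the resulting *continuous model*. The best candidate arrives at a uniform time $s\in[0,1]$, and a waiting time $t\in[0,1]$ succeeds with probability $w(t,s)$. Averaging over $s$ gives
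$$f(t)=\int_0^1 w(t,s)\,ds=t\ln\frac1t .\tag{2}$$
The function $f$ is strictly concave, vanishes at $0$ and $1$, and has maximum $f(1/e)=1/e$.

An algorithm that draws the waiting time $T_p$ on prediction $p\in[0,1]$ therefore has robustness and consistency
$$\gamma=\inf_p\,\mathbb E[f(T_p)],\qquad \eta=\int_0^1\mathbb E[w(T_p,p)]\,dp .$$

## 3 R-WNA-$\psi$: A Short Analysis

We now recall the algorithm, state the theorem, and give the new proof.

### 3.1 The Algorithm

Fix $\lambda\ge1$ and let $c=\frac1{\lambda e}$ be the robustness target. By concavity,
$$\{t: f(t)\ge c\}=[a,b],\qquad\text{where } 0<a\le \tfrac1e\le b<1\text{ and } f(a)=f(b)=c .$$
Explicitly, $a=e^{W_{-1}(-c)}$ and $b=e^{W_0(-c)}$, where $W_{-1}$ and $W_0$ are the real branches of the Lambert function. The original paper writes $I^{(\lambda)}_{\text{start}}$, $I^{(\lambda)}_{\text{end}}$, and $L^{(\lambda)}$ for $a$, $b$, and $b-a$.

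Define the *loss* of a waiting time and the *budget* by
$$D(t)=\frac1e-f(t)\ge0,\qquad \Delta=\frac1e-c .$$
The robustness requirement $\mathbb E[f(T)]\ge c$ then reads $\mathbb E[D(T)]\le\Delta$. For $p<a$ we have $D(p)>\Delta\ge 0$, so $A(p)=\Delta/D(p)$ is a probability.

> **Algorithm 1:** R-WNA-$\psi$ (Nourmohammadi et al. 2026)
>
> **Inputs:** Prediction $p$; parameter $\lambda\ge1$.
>
> 1. If $p<a$, set $T_p=p$ with probability $A(p)$, and $T_p=1/e$ otherwise.
> 2. If $a\le p\le b$, set $T_p=p$.
> 3. If $p>b$, set $T_p=b$.
> 4. Accept the first best-so-far candidate from time $T_p$ onward.

The law of $T_p$ is the distribution $\psi_p$ in Eq. (2) of the original paper.

### 3.2 The Consistency-Robustness Trade-off

**Theorem 1** (Nourmohammadi et al. 2026). *In the continuous model, the following hold for every $\lambda\ge1$.*

*(i)* R-WNA-$\psi$ *is $\frac1{\lambda e}$-robust and has consistency*
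$$\eta(\lambda)=\int_0^a\frac{\frac1e\left(1-\frac1\lambda\right)}{\frac1e-t\ln\frac1t}\,dt+(b-a)+\frac1{\lambda e}.\tag{3}$$

*(ii) For every $p\in[0,1]$ and every random variable $T\in[0,1]$ with $\mathbb E[f(T)]\ge\frac1{\lambda e}$,*
$$\mathbb E[w(T,p)]\le\mathbb E[w(T_p,p)].$$
*In particular, no $\frac1{\lambda e}$-robust randomized WNA algorithm has consistency above $\eta(\lambda)$.*

Part (i) is the theorem as originally stated. Part (ii) is the further claim, argued in the original proof, that $\psi_p$ solves Problem (4) of that paper.

### 3.3 Proof of Theorem 1

We first evaluate the algorithm and then bound an arbitrary competitor. Write $\pi(p)=\mathbb E[w(T_p,p)]$.

**Part (i).** Since $D(1/e)=0$, the definitions give the following values.

| Prediction | $\mathbb E[D(T_p)]$ | $\pi(p)$ |
|---|---|---|
| $p<a$ | $A(p)D(p)=\Delta$ | $A(p)$ |
| $a\le p\le b$ | $D(p)\le\Delta$ | $1$ |
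| $p>b$ | $D(b)=\Delta$ | $b/p$ |

The middle column proves robustness. Integrating the last column proves Eq. (3), because $\int_b^1 (b/p)\,dp=f(b)=c$.

**Part (ii).** There is nothing to prove for $p\in[a,b]$, where $\pi(p)=1$.

- **Early prediction** ($p<a$). The loss $D$ is nonnegative and decreases on $[0,p]$. By Markov's inequality,
$$\mathbb E[w(T,p)]\le\Pr[T\le p]\le\Pr[D(T)\ge D(p)]\le\frac{\Delta}{D(p)}=\pi(p).$$

- **Late prediction** ($p>b$). By Jensen's inequality, $f(\mathbb E[T])\ge\mathbb E[f(T)]\ge c$, so $\mathbb E[T]\le b$. Hence
$$\mathbb E[w(T,p)]\le\frac{\mathbb E[T]}{p}\le\frac bp=\pi(p).$$

Integrating over $p$ gives the last assertion. $\square$

**Comparison with the original proof.** The integration in part (i) is the same as in the original. The saving is in the optimization that precedes it there. For early predictions, the original proof reduces the support to two points and solves for their weights. For late predictions, it restricts the support to $[1/e,p]$ and then considers distributions lying to the left of $b$, to its right, and on both sides. The last case is handled by an informal mass-shifting argument. The two displayed inequalities above replace all of these steps. They apply to arbitrary distributions and do not presuppose that an optimum exists.

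## 4 Extensions: Finite $N$, Multi-Choice, and Rehiring

In this section, we connect the continuous model to the finite one and then carry the proof over to two variants.

### 4.1 Finitely Many Candidates

Given the predicted position $j+1$, run Algorithm 1 with $p=j/N$. Write $NT_p=r+\theta$, where $r$ is an integer and $0\le\theta<1$. Run WNA($r+1$) with probability $\theta$ and WNA($r$) otherwise, reading WNA($N$) as WNA($N-1$).

**Proposition 1.** *Fix $\lambda\ge1$. For every $N\geq 1$, the rounded algorithm is $\frac1{\lambda e}$-robust and $(\eta(\lambda)-\frac1N)$-consistent. Conversely, every $\frac1{\lambda e}$-robust randomized WNA algorithm has consistency at most $\eta(\lambda)+o(1)$ as $N\to\infty$.*

*Proof.* **Robustness.** Fix the prediction, condition on $T_p=t$, and put $x=Nt=r+\theta$. Suppose $k$ candidates precede the best one. By Eq. (1), the success probability is $x/k$ if $k>r$, and at least $1-\theta$ if $k=r$. In both cases, and trivially for $k<r$, it is at least $\int_k^{k+1}w(x,s)\,ds$. Averaging over $k\in\{0,\dots,N-1\}$ gives at least $f(t)$. Robustness now follows from Theorem 1(i).

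**Consistency.** Rounding does not change the waiting time $p=j/N$, which succeeds surely under a correct prediction. If $p>b$, the rounded waiting time $b$ succeeds with probability $Nb/j=b/p$. Thus a correct prediction $j+1$ yields success with probability at least $\pi(j/N)$. Next, note that
$$\pi(p)=\begin{cases}\min\{1,\Delta/D(p)\}&\text{if }p<1/e,\\ \min\{1,b/p\}&\text{if }p\ge1/e.\end{cases}\tag{4}$$
This function rises to $1$ and then falls, so it is the difference of two nondecreasing functions with values in $[0,1]$. For each of them, the integral exceeds the left Riemann sum by an amount in $[0,1/N]$. Therefore
$$\Big|\frac1N\sum_{j=0}^{N-1}\pi(j/N)-\eta(\lambda)\Big|\le\frac1N,\tag{5}$$
which proves the consistency bound.

**Converse.** The overall success probability of WNA($r$) is
$$\frac1N\Big(1+\sum_{k=r+1}^{N-1}\frac rk\Big)\le\frac1N+f\Big(\frac rN\Big).$$
For $N>\lambda e$, define $\lambda_N$ by $\frac1{\lambda_Ne}=\frac1{\lambda e}-\frac1N$. If a $\frac1{\lambda e}$-robust algorithm draws the cutoff $R_j$ on prediction $j+1$, then $\mathbb E[f(R_j/N)]\ge\frac1{\lambda_Ne}$. Also $w(R_j,j)=w(R_j/N,j/N)$. Theorem 1(ii) and Eq. (5), both with parameter $\lambda_N$, bound the consistency by $\eta(\lambda_N)+1/N$. Finally, $\Delta$ and $b$ are continuous in $\lambda$, so Eq. (4) and bounded convergence give $\eta(\lambda_N)\to\eta(\lambda)$. $\square$

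### 4.2 Multi-Choice and Rehiring

We return to the continuous model, where both variants amount to a change in Eq. (1). Let $q\in[0,1]$, and let $h:[0,1]\to[0,1]$ be concave and nondecreasing, with $h(0)=0$ and $h(1)=1$. Redefine
$$w(t,s)=\begin{cases}h(t/s)&\text{if }t<s,\\1&\text{if }t=s,\\q&\text{if }t>s,\end{cases}\qquad f(t)=\int_0^1w(t,s)\,ds .$$

**Theorem 2.** *Suppose $f$ is continuous and strictly concave, with maximizer $t^*$. For $\lambda\ge1$, set $c=f(t^*)/\lambda$, $[a,b]=\{t:f(t)\ge c\}$, $D=f(t^*)-f$, $\Delta=f(t^*)-c$, and $A(p)=\Delta/D(p)$ for $p<a$. Then Algorithm 1, with $t^*$ in place of $1/e$, is $c$-robust and has consistency*
$$\int_0^a\big(q+(1-q)A(p)\big)\,dp+(b-a)+f(b)-qb.\tag{6}$$
*For each prediction, it is optimal among all random waiting times $T\in[0,1]$ with $\mathbb E[f(T)]\ge c$.*

*Proof.* In the table of Section 3.3, the expected losses remain at most $\Delta$. The last column becomes $q+(1-q)A(p)$, $1$, and $h(b/p)$. Since $\int_b^1h(b/p)\,dp=f(b)-qb$, Eq. (6) follows.

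Now let $\mathbb E[f(T)]\ge c$. For $p<a$, Markov's inequality gives, as before,
$$\mathbb E[w(T,p)]\le q+(1-q)\Pr[T\le p]\le q+(1-q)A(p).$$
For $p>b$, extend $h$ by the value $1$ on $[1,\infty)$, which keeps it concave and nondecreasing. Jensen's inequality gives $\mathbb E[T]\le b$ as before, and also
$$\mathbb E[w(T,p)]\le\mathbb E[h(T/p)]\le h(\mathbb E[T]/p)\le h(b/p).$$
For $p\in[a,b]$, the algorithm succeeds with probability $1$. $\square$

**Multi-choice.** Here the rule accepts the first $m$ best-so-far candidates from time $t$ onward. If the best candidate arrives at time $s>t>0$, the rule succeeds exactly when fewer than $m$ best-so-far candidates arrive in $[t,s)$. In a uniformly random order, the events that the $i$-th candidate is best so far are independent with probabilities $1/i$ (Rényi 1962). The count is therefore Poisson with mean $\ln(s/t)$ in the limit. This gives $q=0$ and
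$$h(u)=u\sum_{i=0}^{m-1}\frac{(\ln\frac1u)^i}{i!},\qquad f(t)=t\sum_{i=1}^{m}\frac{(\ln\frac1t)^i}{i!}.$$
The hypotheses of Theorem 2 hold because $h'(u)=(\ln\frac1u)^{m-1}/(m-1)!$ and $f'(t)=(\ln\frac1t)^m/m!-1$. Since $f(b)=c$, we recover Theorem 2 of Nourmohammadi et al. (2026).

**Rehiring.** If the best candidate arrives during the waiting period, no later candidate is best so far. The rule then tries to rehire the best candidate and succeeds with probability $q$. Thus $h(u)=u$ and $f(t)=t\ln\frac1t+qt$, which is strictly concave with $t^*=f(t^*)=e^{q-1}$.

The late contribution $f(b)-qb$ in Eq. (6) equals $c-qb$ when $b<1$, and $0$ when $b=1$. Theorem 3 of Nourmohammadi et al. (2026) prints $c$ in place of $c-qb$. The subtraction is needed: for $\lambda=1$ and $0<q<1$, the printed formula evaluates to $(1+q)e^{q-1}$, which exceeds $1$ at $q=0.9$. Eq. (6) gives $e^{q-1}$.

## 5 Conclusions and Future Work

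We gave a short proof of the optimal consistency-robustness trade-off for randomized WNA algorithms in the continuous OSA model. Robustness limits how often an algorithm can begin accepting early and how long it can wait on average, and these two limits determine the whole trade-off. A natural next question is whether equally direct bounds apply when the advice is an interval of positions or a distribution over them.

## References

Antoniadis, A.; Gouleakis, T.; Kleer, P.; and Kolev, P. 2023. Secretary and online matching problems with machine learned advice. *Discrete Optimization*, 48: 100778.

Balkanski, E.; Chatzitheodorou, J.; Gkatzelis, V.; and Yang, D. 2026. A Unifying LP Framework for Secretaries with Predictions. *arXiv preprint arXiv:2612.13514*.

Bruss, F. T. 1984. A unified approach to a class of best choice problems with an unknown number of options. *Annals of Probability*, 12(3): 882–889.

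Buchbinder, N.; Jain, K.; and Singh, M. 2014. Secretary Problems via Linear Programming. *Mathematics of Operations Research*, 39(1): 190–206.

Dütting, P.; Lattanzi, S.; Paes Leme, R.; and Vassilvitskii, S. 2021. Secretaries with Advice. In *Proceedings of the 22nd ACM Conference on Economics and Computation*, 409–429.

Gilbert, J. P.; and Mosteller, F. 1966. Recognizing the Maximum of a Sequence. *Journal of the American Statistical Association*, 61(313): 35–73.

Nourmohammadi, H.; Cao, Y.; Sun, B.; and Tan, X. 2026. Ordinal Secretaries with Advice. *Proceedings of the AAAI Conference on Artificial Intelligence*, 40(43). doi:10.1609/aaai.v40i43.41040.

Rényi, A. 1962. Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont-Ferrand*, 8: 7–13.
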